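\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\newcommand{\expect}{\mathbb{E}}
\newcommand{\Lb}{\bar{\mathcal{L}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Reg}{\mathsf{R}}

\begin{document}

\title{The Price of an Unknown Future Model\\ in Regret-optimal Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study filtering in linear time-varying systems whose matrices are revealed one step at a time. The Kalman and $H_\infty$ filters can be run in this setting. The regret-optimal filter of Goel and Hassibi cannot, because its gains depend on future matrices. We determine the cost of this missing information up to universal constants. Consider the systems with $n\ge2$ states and horizon $T\ge5$ in which, per unit of disturbance energy, the regret-optimal filter has regret at most $\gamma^2$ and the smoother has error at most $\sigma^2$. The least regret that can be guaranteed without knowing future matrices is of order
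$$\gamma^2+\sigma\min\{\sigma,\ n\gamma,\ \gamma\log T\}.$$
The better of the Kalman and $H_\infty$ filters attains this order, and no nonlinear or randomized filter improves on it. In particular, the loss relative to $\gamma^2$ is unbounded even with two states and five steps. With a single state the answer changes: we give a new forward recursion whose regret is $O(\gamma^2)$. For $n\ge 2$, a preview of $\ell\le T/5$ steps of the model only replaces $T$ by $T/\ell$.
\end{abstract}

\section{Introduction}
A basic task in estimation is to track a signal produced by a dynamical system from the noisy measurements received so far. The two classical solutions, the Kalman filter and the $H_\infty$ filter, are causal in two senses. They use no future \textit{measurements}, and they use no future \textit{system matrices}, since their gains come from a Riccati recursion that runs forward in time. The second property is what lets them operate when sensors are scheduled on the fly, when regressors arrive sequentially, or when the model is a linearization around the current estimate.

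Goel and Hassibi \cite{gh} proposed a third design for time-varying systems. Their regret-optimal filter minimizes the worst-case excess error over the noncausal smoother, relative to the energy of the disturbances. They offer it as a substitute for the classical filters, including inside the Extended Kalman Filter. However, it is causal only in the first sense. The whole model is assumed known in advance, and two of the Riccati recursions that define the filter run backward from the end of the horizon.

We ask: how much regret must a filter incur if it learns the model as it goes? We call such a filter a \textit{forward} filter. One might hope that the backward recursions are an artifact of the derivation, or that a clever forward recursion comes within a constant factor of the optimal regret. We show that the second hope is correct for systems with one state. With two or more states, no forward filter has a minimax guarantee of a better order than the two classical filters.

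The reason is particular to estimation. The clairvoyant controller is optimal on every disturbance, so regret in control is quadratic in the deviation from it. The smoother is not optimal on every disturbance, so regret in estimation also has a term that is \textit{linear} in the deviation. A filter that knows the model can cancel this term by making deliberate errors that offset its earlier, unavoidable ones. The right errors depend on matrices that a forward filter has not yet seen.

\subsection{Contributions of this paper}
Let $\Reg(n,T,\gamma,\sigma)$ be the minimax regret of forward filters over the class of systems described in the abstract (Problem \ref{forward-problem}), and set
\begin{equation}\label{phi}
\kappa=\min\{2n,\lceil\log_2T\rceil\},\qquad \Phi(n,T,\gamma,\sigma)=\gamma^2+\sigma\min\{\sigma,\kappa\gamma\}.
\end{equation}
Our main result is that
$$\Phi/385\ \le\ \Reg\ \le\ 2\Phi\qquad\text{for all } n\ge2,\ T\ge5,\ \gamma,\sigma>0.$$
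For the upper bound (Theorem \ref{upper-thm}), we bound the regret of the Kalman and $H_\infty$ filters in terms of the optimal regret, with no stability or observability assumptions. We also give a single linear filter that achieves $6\Phi$ without knowing any of the four parameters. The lower bound (Theorem \ref{lower-thm}) applies to nonlinear and randomized filters, and uses systems that are known in advance except for some signs. When $n$ and $T$ are unrestricted it rises to $\sigma^2$, however small $\gamma$ is. The $H_\infty$ filter is then asymptotically minimax as $\gamma/\sigma\to0$, with the exact constant.

We next treat $n=1$. The Kalman filter can still be worse than the regret-optimal filter by an arbitrary factor, but we construct a forward filter with two states which shows that $\gamma^2\le\Reg\le25\gamma^2$ (Theorem \ref{scalar-thm}). Finally, Section \ref{preview-sec} gives matching bounds for filters with a finite preview of the model.

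\subsection{Related work}
Regret-optimal filters were derived in \cite{gh} for time-varying systems and by Sabag and Hassibi \cite{sh} for time-invariant systems. Brouillon, D\"orfler and Ferrari-Trecate \cite{bdf} compute minimal-regret observers for time-varying systems by semidefinite programming, and \cite{path} bounds regret in terms of pathlength. All of these works take the entire model as given. To our knowledge, neither upper nor lower bounds on the cost of this assumption were known. A different line of work studies estimation when even the \textit{current} model is unknown (e.g. \cite{kjellqvist,ye}). In our setting the model is known exactly up to the present, so the $H_2$ and $H_\infty$ problems suffer no loss at all. Controllers that depend only on the past of a switching signal appear in \cite{prefix}, and the effect of previewing disturbances on regret in control is studied in \cite{liuseiler}.

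Our proofs draw on several classical ideas. Theorem \ref{hankel-thm} is a time-varying form of the Enns--Glover bound by twice the sum of the Hankel singular values \cite{enns,glover}. Its rank-one case is essentially the weighted Hardy inequality \cite{muck}, and its logarithmic part is the usual dyadic bound for triangular truncation \cite{kp}. The time-varying bounds of Sandberg and Rantzer \cite{sr} grow with the oscillation of the singular values and do not suffice for our purpose. The basis used in our lower bound is a form of the external factorization of Dewilde and van der Veen \cite{dv}. Our scalar filter is built on the Rauch--Tung--Striebel form of the smoother \cite{rts}.

\section{Preliminaries}
We use the estimation model of \cite{gh}. For $t=0,\ldots,T-1$,
$$x_{t+1}=A_tx_t+B_tu_t,\qquad y_t=C_tx_t+v_t,\qquad s_t=L_tx_t,$$
where $x_t\in\mathbb{R}^n$ and $x_0=0$. The disturbances $u_t,v_t$, the measurement $y_t$ and the target $s_t$ may have any finite dimensions. Stacking over time gives $y=\mathcal{H}u+v$ and $s=\mathcal{L}u$. We write $\omega=(u,v)$ and $s=\Lb\omega$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $\|\cdot\|_*$ the sum of the singular values. Disturbances are arbitrary throughout. When we speak of the covariance of two signals, we mean its value for a standard Gaussian $\omega$.

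An operator is \textit{causal} if it is block lower-triangular, and \textit{strictly anticausal} if it is strictly block upper-triangular. The \textit{Hankel blocks} of an operator $\cD$ and its \textit{Hankel norm} are
$$\Gamma_t(\cD)=(\cD_{ij})_{i\le t<j},\qquad h(\cD)=\max_t\|\Gamma_t(\cD)\|.$$

\subsection{Matrix completion}
We use two standard results.

\begin{theorem}[Parrott \cite{parrott}]\label{parrott-thm}
For matrices $P,Q,R$ of compatible sizes,
$$\min_X\left\|\begin{bmatrix}P&Q\\X&R\end{bmatrix}\right\|=\max\left\{\left\|\begin{bmatrix}P&Q\end{bmatrix}\right\|,\left\|\begin{bmatrix}Q\\R\end{bmatrix}\right\|\right\}.$$
\end{theorem}

\begin{theorem}[Arveson \cite{arveson}]\label{arveson-thm}
The minimum of $\|\cD-\mathcal{X}\|$ over causal $\mathcal{X}$ is $h(\cD)$. The minimum over strictly causal $\mathcal{X}$ is $\max_t\|(\cD_{ij})_{i\le t\le j}\|$.
\end{theorem}

\subsection{The smoother and the Kalman filter}
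Let $\Delta\Delta^*=I+\mathcal{H}\mathcal{H}^*$ be the Cholesky factorization, and let $e=\Delta^{-1}y$ be the normalized innovations. The map $\omega\mapsto e$ has orthonormal rows. Let $\Pi_t$ be the orthogonal projection onto the row space of $\omega\mapsto e_{\le t}$, and let $\Pi=\Pi_{T-1}$. The vectors $y_{\le t}$, $e_{\le t}$ and $\Pi_t\omega$ determine one another linearly. Moreover, $e$ and $(I-\Pi)\omega$ can be chosen independently, and
$$\|\omega\|^2=\|e\|^2+\|(I-\Pi)\omega\|^2.$$
The smoother is \cite{hsk}
$$\hat s_{nc}=\mathcal{L}\mathcal{H}^*(I+\mathcal{H}\mathcal{H}^*)^{-1}y=\Lb\Pi\omega=\mathcal{M}e,\qquad \mathcal{M}_{ij}=\expect[s_ie_j^\top].$$
Its error covariance and its worst-case error per unit of energy are
$$\cW=\Lb(I-\Pi)\Lb^*,\qquad\sigma_{nc}^2=\|\cW\|.$$
Let $\cU$ be the strictly anticausal part of $\mathcal{M}$. The Kalman filter is $\hat s=(\mathcal{M}-\cU)e$. The block $\mathcal{M}_{ij}$ depends only on the system matrices up to time $\max\{i,j\}$.

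For $j>t$, the Kalman error recursion expresses $e_j$ linearly in terms of $x_t-\hat x_{t|t}$, $u_{\ge t}$ and $v_{>t}$. The last two are uncorrelated with $s_{\le t}$. Hence
\begin{equation}\label{rank}
\operatorname{rank}\Gamma_t(\cU)\le n.
\end{equation}

\subsection{Regret-optimal estimation and forward estimation}
The \textit{regret level} $\rho$ of a filter in a given system is the least $\lambda\in[0,\infty]$ such that
$$\|\hat s-s\|^2-\|\hat s_{nc}-s\|^2\le\lambda\|\omega\|^2\qquad\text{for all }\omega.$$
For a randomized filter, the left side is averaged over its internal randomness.

\begin{problem}[Regret-optimal estimation \cite{gh}]
Given all the system matrices, find a causal linear filter with the smallest regret level. This level is denoted $\gamma_{opt}^2$.
\end{problem}

A \textit{forward filter} is any rule, possibly nonlinear or randomized, that computes $\hat s_t$ from the data $(A_i,B_i,C_i,L_i,y_i)_{i\le t}$.

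\begin{problem}[Minimax forward estimation]\label{forward-problem}
Consider all systems with at most $n$ states, horizon $T$, $\gamma_{opt}\le\gamma$ and $\sigma_{nc}\le\sigma$. Find the infimum $\Reg(n,T,\gamma,\sigma)$, over forward filters, of the supremum of $\rho$ over these systems. The filter may depend on $n,T,\gamma,\sigma$.
\end{problem}

If the matrices were known in advance, the value would be at most $\gamma^2$.

Let $d=\hat s_{nc}-\hat s$ be the \textit{deviation} of a filter from the smoother. Expanding the square gives
\begin{equation}\label{identity}
\|\hat s-s\|^2-\|\hat s_{nc}-s\|^2=\|d\|^2+2\langle d,\,s-\hat s_{nc}\rangle,\qquad s-\hat s_{nc}=\Lb(I-\Pi)\omega.
\end{equation}
The causal linear filters are exactly those with $d=\cD e$ and $\cD-\cU$ causal. Maximizing over $(I-\Pi)\omega$ recovers the Schur complement condition of \cite{gh,sh}: for $\lambda>0$,
\begin{equation}\label{criterion}
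\rho\le\lambda\quad\Longleftrightarrow\quad\|d\|^2+\lambda^{-1}d^\top\cW d\le\lambda\|e\|^2\ \text{ for all }e.
\end{equation}
Taking $\omega=\Pi\omega$ in (\ref{identity}) for the first inequality below, and using $2\|e\|\|(I-\Pi)\omega\|\le\|\omega\|^2$ for the second, we also have
\begin{equation}\label{sandwich}
\|\cD\|^2\le\rho\le\|\cD\|^2+\sigma_{nc}\|\cD\|.
\end{equation}
Since $\cD$ and $\cU$ have the same Hankel blocks, it follows that
\begin{equation}\label{hgamma}
h(\cU)\le\gamma_{opt}.
\end{equation}

\section{Forward estimation with classical filters}\label{upper-sec}
We first bound the regret of the two classical filters in terms of $\gamma_{opt}$. The deviation operator of the Kalman filter is $\cU$, and (\ref{hgamma}) controls only its Hankel blocks. The main technical step is to pass from these blocks to the whole operator without a factor that grows with the horizon.

\begin{theorem}\label{hankel-thm}
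Every strictly anticausal operator $\cU$ on $T$ steps satisfies
$$\|\cU\|\le2\max_t\|\Gamma_t(\cU)\|_*\qquad\text{and}\qquad\|\cU\|\le\lceil\log_2T\rceil\,h(\cU).$$
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Together with (\ref{rank}) and (\ref{hgamma}), this gives $\|\cU\|\le\kappa\gamma_{opt}$. By (\ref{sandwich}), the Kalman filter has
\begin{equation}\label{kalman-bound}
\rho\le\kappa^2\gamma_{opt}^2+\kappa\gamma_{opt}\sigma_{nc}.
\end{equation}

We turn to the $H_\infty$ filter, in a form that needs no prescribed level. Suppose that linear estimates have been chosen before time $t$, and let $\mathcal{E}_t$ be the map $\omega\mapsto(s-\hat s)_{\le t}$. Splitting $\omega$ into $\Pi_t\omega$ and $(I-\Pi_t)\omega$, we have
$$\mathcal{E}_t=\begin{bmatrix}\mathcal{E}_{t-1}\Pi_t&\Lb_{<t}(I-\Pi_t)\\X&\Lb_t(I-\Pi_t)\end{bmatrix},$$
where subscripts on $\Lb$ select block rows. The first block row is $\mathcal{E}_{t-1}$, and every $X$ corresponds to some linear estimate $\hat s_t$ based on $y_{\le t}$. We take the minimizer in Theorem \ref{parrott-thm} of least Frobenius norm. This defines a forward filter, and by induction
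$$\|\mathcal{E}_t\|=\mu_t:=\max_{i\le t}\|\Lb_{\le i}(I-\Pi_i)\|.$$
No causal linear filter has a smaller gain, so we call it the $H_\infty$ filter. Since
$$\Lb_{\le t}(I-\Pi_t)\omega=\Gamma_t(\cU)e_{>t}+\Lb_{\le t}(I-\Pi)\omega,$$
we have
\begin{equation}\label{hinf-bound}
h(\cU)^2\le\mu_{T-1}^2\le\gamma_{opt}^2+\sigma_{nc}^2.
\end{equation}
Regret never exceeds error, so this filter has $\rho\le\gamma_{opt}^2+\sigma_{nc}^2$.

Which of the two bounds is better depends on quantities that are not known in advance. The choice can nevertheless be made online. Let $\alpha_t=\|(\cU_{ij})_{i,j\le t}\|$. Both $\alpha_t$ and $\mu_t$ are nondecreasing, and both are determined by the matrices up to time $t$. The \textit{switching filter} runs the two filters in parallel. At time $t$ it reports the Kalman estimate if $\alpha_t\le\mu_t$, and the $H_\infty$ estimate otherwise.

\begin{theorem}\label{upper-thm}
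In every system, the Kalman filter satisfies (\ref{kalman-bound}) and the $H_\infty$ filter has $\rho\le\gamma_{opt}^2+\sigma_{nc}^2$. Consequently
$$\Reg(n,T,\gamma,\sigma)\le2\Phi(n,T,\gamma,\sigma).$$
The switching filter is a linear forward filter with no parameters, and in every system it has
$$\rho\le6\Phi(n,T,\gamma_{opt},\sigma_{nc}).$$
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\section{Limits of forward estimation}\label{lower-sec}
We now show that Theorem \ref{upper-thm} is tight. The mechanism is already visible with two states and five steps. Fix $a>0$, $0<\eta\le1$ and signs $\epsilon,\epsilon'$. The states store two disturbances, which we write as $\epsilon\theta$ and $\epsilon'\phi$. The only informative measurement and the only nonzero targets are
\begin{equation}\label{example}
s_1=a\epsilon\theta,\qquad y_2=\eta\theta+v_2,\qquad s_3=a\epsilon'\phi,\qquad s_4=a(\theta+\phi).
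\end{equation}
Thus $\epsilon$ first appears in $C_2$, and $\epsilon'$ first appears in $L_4$. The smoother estimates $\phi$ by zero and $\theta$ by $\hat\theta=\eta y_2/(1+\eta^2)$.

A filter that outputs zero at time 1 incurs regret $a^2(2\theta\hat\theta-\hat\theta^2)$ on that step, which is of first order in $\eta$. If it knows the model, it can continue with
$$\hat s_3=-a\epsilon'\hat\theta,\qquad\hat s_4=2a\hat\theta.$$
Both estimates depart from the smoother on purpose. The linear term in (\ref{identity}) then cancels, and the total regret is $3a^2\hat\theta^2\le3a^2\eta^2\|\omega\|^2$. A forward filter does not know $\epsilon'$ at time 3, so it cannot gain there on average. A suitable $\phi$ makes the smoother exact at time 4, so it cannot gain there either. Its regret level stays at least $a^2\eta/2$, as we verify in the Appendix. This is at least $1/(6\eta)$ times the optimum.

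The main difficulty is to obtain the additional factor $\kappa$. To do so we superimpose measurements at about $\kappa$ time scales. The losses of a forward filter add up across the scales, while the Hankel norm stays bounded. We then give the informed filter enough opportunities to cancel its whole linear term, using only $O(\kappa)$ states and without letting $\sigma_{nc}$ grow.

\begin{theorem}\label{lower-thm}
Let $\gamma,\sigma>0$ and $T\ge5$. For every $n\ge1$ we have $\Reg(n,T,\gamma,\sigma)\ge\gamma^2$. For $n\ge2$,
\begin{equation}\label{lower-eq}
\Reg(n,T,\gamma,\sigma)\ge\frac{\sigma\min\{\sigma,\kappa\gamma\}}{384},
\end{equation}
and therefore $\Phi/385\le\Reg\le2\Phi$. Furthermore,
\begin{equation}\label{unrestricted}
\max\{\gamma^2,\sigma^2\}\le\sup_{n,T}\Reg(n,T,\gamma,\sigma)\le\gamma^2+\sigma^2.
\end{equation}
The lower bounds hold with scalar $u_t$, $y_t$ and $s_t$. Inequality (\ref{lower-eq}) holds even for filters that are shown the entire sequence $y$ in advance.
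\end{theorem}
\begin{proof}See the Appendix.\end{proof}

The systems that give the bound $\sigma^2$ in (\ref{unrestricted}) have $\|\mathcal{L}\|\le\sigma$. On these systems the regret-optimal filter has arbitrarily small regret, yet no forward filter has a better worst-case guarantee than the estimator $\hat s=0$.

\section{Forward estimation with a single state}\label{scalar-sec}
Deleting $\phi$ from (\ref{example}) leaves a system with one state and $\gamma_{opt}^2\le2a^2\eta^2$. The disturbance $\theta=v_2=1$ shows that the Kalman filter still has $\rho\ge a^2\eta/2$. A competitive filter must therefore make deliberate errors even when $n=1$. In this case they can be planned without looking ahead. We reduce the choice of these errors to a scalar $H_\infty$ control problem, and solve that problem by a Riccati recursion that runs forward and is clipped at zero.

Let $\hat x_{t|t}$ be the Kalman estimate, and define the vector $K_t$ by $\hat x_{t|t}-\hat x_{t|t-1}=K_t^\top e_t$. The error variances satisfy $P_0=0$ and
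$$P_{t|t}=\frac{P_t}{1+P_t\|C_t\|^2},\qquad P_{t+1}=A_t^2P_{t|t}+\|B_t\|^2.$$
Set $J_t=A_tP_{t|t}/P_{t+1}$, with $J_t=0$ if $P_{t+1}=0$ or $t=T-1$. Given $\gamma>0$ and $\beta>3\gamma$, define
$$q_t=\gamma^{-2}(P_{t|t}-J_t^2P_{t+1}),\qquad N_t=J_{t-1}^2N_{t-1}+\|L_t\|^2,\qquad F_t=J_{t-1}^2N_{t-1}K_t,$$
\begin{equation}\label{clipped}
S_t=J_{t-1}^2\bar R_{t-1}+\beta^{-2}\|F_t\|^2,\qquad R_t=\max\{S_t-\|L_t\|^2,0\},\qquad\bar R_t=\frac{R_t}{1-q_tR_t}.
\end{equation}
All quantities with index $-1$ are zero.

\begin{theorem}\label{scalar-thm}
Let $n=1$ and $\gamma_{opt}\le\gamma$. Then $q_tR_t<1$ for all $t$, so (\ref{clipped}) is well defined. Consider the filter $\hat s_t=L_t\hat x_{t|t}+c_t$, where
$$\xi_t^-=J_{t-1}\xi_{t-1}+F_t^\top e_t,\qquad c_t=\frac{L_t\xi_t^-}{\max\{S_t,\|L_t\|^2\}},\qquad\xi_t=\xi_t^--L_t^\top c_t,$$
and $c_t=0$ if the denominator vanishes. This is a forward filter, and it has $\rho\le(2\gamma+\beta)^2$. In particular, for $T\ge5$ and every $\sigma>0$,
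$$\gamma^2\le\Reg(1,T,\gamma,\sigma)\le25\gamma^2.$$
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\section{Conclusion}
We have determined, up to universal constants, the minimax regret of filters that see the model only up to the present. With one state, a forward recursion that knows $\gamma$ comes within a constant factor of $\gamma^2$. With two or more states the loss is unbounded. The $H_\infty$ filter is then minimax up to a constant when $\sigma\le\kappa\gamma$, and the Kalman filter is when $\sigma\ge\kappa\gamma$. In this sense, the advantage of the regret-optimal filter over the classical filters comes from its knowledge of the future model.

Two questions seem worth pursuing. First, our hard systems switch abruptly, and we do not know the minimax regret when the matrices vary slowly. That case is closer to iterative linearization. Second, our constants are sharp only in (\ref{unrestricted}), in the limits $\gamma/\sigma\to0$ and $\gamma/\sigma\to\infty$. It would be interesting to know whether the Kalman filter has the best leading constant when $\sigma\gg\kappa\gamma$.

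\section{Appendix}

\subsection{Proof of Theorem \ref{hankel-thm}}
Let $f,g$ be unit vectors with blocks $f_i,g_j$. Indices with $f_i=0$ or $g_j=0$ contribute nothing to $\langle f,\cU g\rangle$ and are left out of the sums below. Partition $[0,1)$ from left to right into half-open intervals $E_i$ of length $\|f_i\|^2$, and also into half-open intervals $E_j'$ of length $\|g_j\|^2$. For $c\in[0,2]$, let $m_{ij}(c)$ be the length of $E_i\cap(c-E_j')$. Define a block matrix $Z(c)$ by
$$Z_{ij}(c)=\frac{m_{ij}(c)}{\|f_i\|^2\|g_j\|^2}\,f_ig_j^\top,$$
with zero blocks at the omitted indices. Since $\int_0^2m_{ij}(c)\,dc=\|f_i\|^2\|g_j\|^2$, we have
\begin{equation}\label{average}
\langle f,\cU g\rangle=\int_0^2\operatorname{tr}\big(\cU^*Z(c)\big)\,dc.
\end{equation}

Each $Z(c)$ is a contraction. Indeed, $\langle p,Z(c)p'\rangle$ is the inner product in $L^2(\mathbb{R})$ of the functions
$$\sum_i\frac{f_i^\top p_i}{\|f_i\|^2}\mathbf{1}_{E_i}\qquad\text{and}\qquad\sum_j\frac{g_j^\top p_j'}{\|g_j\|^2}\mathbf{1}_{c-E_j'},$$
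whose norms are at most $\|p\|$ and $\|p'\|$.

Next, $m_{ij}(c)$ and $m_{i'j'}(c)$ cannot both be positive when $i<i'$ and $j<j'$, because $E_{i'}$ lies to the right of $E_i$ while $c-E'_{j'}$ lies to the left of $c-E'_j$. Consider the pairs $i<j$ with $m_{ij}(c)>0$. If there are none, the integrand in (\ref{average}) vanishes. Otherwise, let $(t,j')$ be such a pair with the largest first index. Every such pair $(i,j)$ has $j>t$, since $i<j\le t<j'$ has just been excluded. All of them therefore lie in the single Hankel block with index $t$, and
$$\big|\operatorname{tr}(\cU^*Z(c))\big|=\big|\operatorname{tr}\big(\Gamma_t(\cU)^*\,\Gamma_t(Z(c))\big)\big|\le\|\Gamma_t(\cU)\|_*.$$
Substituting in (\ref{average}) proves the first inequality.

For the second, group the pairs $i<j$ by the smallest dyadic interval that contains both. Then $i$ lies in its left half and $j$ in its right half, so each group is a submatrix of a Hankel block. Intervals of the same length use disjoint rows and columns, so their groups together have norm at most $h(\cU)$. There are $\lceil\log_2T\rceil$ lengths. $\blacksquare$

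\subsection{Proof of Theorem \ref{upper-thm}}
The bounds for the two classical filters were derived in Section \ref{upper-sec}. If $\sigma\le\kappa\gamma$, the $H_\infty$ filter has $\rho\le\gamma^2+\sigma^2=\Phi$ throughout the class. Otherwise the Kalman filter has $\rho\le2\kappa\gamma\sigma\le2\Phi$.

For the switching filter, put $\gamma=\gamma_{opt}$, $\sigma=\sigma_{nc}$ and $m=\min\{\alpha_{T-1},\mu_{T-1}\}$. We have $\alpha_{T-1}=\|\cU\|$, so (\ref{hinf-bound}) gives $h(\cU)\le m$.

The leading block $(\cD_{ij})_{i,j\le t}$ of the deviation operator has norm $\alpha_t$ for the Kalman filter. For the $H_\infty$ filter it has norm at most $\mu_t$. To see this, take $\omega=\Pi_t\omega$; then $s=\hat s_{nc}$, so $d_{\le t}=\mathcal{E}_t\omega$, while $e_{>t}=0$ and $\|e_{\le t}\|=\|\omega\|$.

Consider either filter, and let $\tau$ be the last time at which it is selected, if there is one. By the selection rule, its leading block at time $\tau$ has norm at most $\min\{\alpha_\tau,\mu_\tau\}\le m$. The rows of its deviation operator up to time $\tau$ consist of this block and $\Gamma_\tau(\cU)$, so they have squared norm at most $2m^2$. Each block row of the switching filter's deviation operator comes from one of these two sets of rows. Hence that operator has squared norm at most $4m^2$, and (\ref{sandwich}) gives $\rho\le4m^2+2\sigma m$.

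If $\sigma\le\kappa\gamma$, then $m^2$ and $\sigma^2$ are at most $\gamma^2+\sigma^2=\Phi$. Otherwise $m\le\kappa\gamma<\sigma$, so $m^2\le\sigma m\le\Phi$. In both cases $\rho\le6\Phi$. $\blacksquare$

\subsection{Proof of Theorem \ref{lower-thm}}
A step is \textit{idle} if $A_t=I$ and $B_t,C_t,L_t$ vanish. We append idle steps to our examples to reach horizon $T$.

For the bound $\gamma^2$, take $x_1=x_2=u_0$, $s_1=\gamma x_1$ and $y_2=gx_2+v_2$, with all other $C_t,L_t$ zero. The estimator $\hat s=0$ shows that $\gamma_{opt}\le\gamma$, and $\sigma_{nc}^2=\gamma^2/(1+g^2)\le\sigma^2$ for large $g$. On the two disturbances $(u_0,v_2)=\pm(1,1/g)$ the smoother is exact, and $y_0=y_1=0$. Every filter thus has expected error at least $\gamma^2$ on one of them, so $\rho\ge\gamma^2/(1+g^{-2})$. Now let $g\to\infty$.

For the remaining claims, fix an integer $k\ge0$ and numbers $a,b,\eta>0$. Let $N=2^k$, and index vectors in $\mathbb{R}^N$ by $0,\ldots,N-1$. We construct systems with $2k+2$ states and $4N+1$ steps. The case $k=0$, $a=b$ is (\ref{example}).

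\paragraph{Step 1: the measurement matrix.}
Let $I(i,j)$ be the smallest dyadic interval of indices that contains $i$ and $j$. Define the lower-triangular matrix
$$G_{ij}=\frac{\eta}{|I(i,j)|}\qquad(j\le i).$$
The diagonal entries sum to $\eta N$, and each of the $k$ lengths $2,4,\ldots,N$ contributes a further $\eta N/4$. Testing on the constant vector gives
\begin{equation}\label{Gnorm}
g:=\|G\|\ge\eta(1+k/4).
\end{equation}
On the other hand, $0\le G_{ij}\le\eta/(i-j+1)$ for $j\le i$. By Hilbert's inequality, for every $i$ the submatrix of $G$ with rows $\ge i$ and columns $\le i$ has norm at most $\pi\eta$. The submatrix with rows $>i$ and columns $\le i$ has rank at most $k$. Indeed, for each of the $k$ lengths, only the dyadic interval containing $i$ contributes to it, and that interval contributes a constant rectangle.

Let $\Delta_G\Delta_G^\top=I+GG^\top$ be the Cholesky factorization, and let $V=G^\top\Delta_G^{-\top}$. We claim that for every $i$,
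\begin{equation}\label{Vfacts}
\|V_{\le i,\,\ge i}\|\le\pi\eta,\qquad\operatorname{rank}V_{\le i,\,>i}\le k,
\end{equation}
where the subscripts select rows and columns. Let $z$ be supported on indices $\ge i$. Put $p=\Delta_G^{-\top}z$, so that $\|p\|\le\|z\|$ and $Vz=G^\top p$. Let $w$ be $Vz$ with its entries beyond $i$ set to zero. The vector $GVz+p=\Delta_Gz$ vanishes at indices below $i$, and $G$ is lower-triangular, so $(Gw)_j=-p_j$ for $j<i$. Therefore
$$\|w\|^2=\langle Gw,p\rangle\le\sum_{j\ge i}(Gw)_jp_j\le\pi\eta\|w\|\|z\|,$$
which proves the norm bound. If $z$ is supported on indices $>i$, then $(Gw)_j=-p_j$ for all $j\le i$. With $G_1=G_{\le i,\,\le i}$ and $G_2=G_{>i,\,\le i}$, this gives
$$(I+G_1^\top G_1)\,w_{\le i}=G_2^\top p_{>i}.$$
Hence $w$ lies in a fixed space of dimension at most $k$, which proves the rank bound.

\paragraph{Step 2: an adapted basis.}
Take the rows of $G$ and the columns of $V$ with index greater than $i$, set their entries beyond $i$ to zero, and let $\cS_i\subseteq\mathbb{R}^N$ be their span. By Step 1, $\dim\cS_i\le2k$, and $\cS_{-1}=\cS_{N-1}=\{0\}$. Let $\cS_i^+$ be the orthogonal sum of $\cS_{i-1}$ and the $i$th coordinate axis. It contains both $\cS_i$ and row $i$ of $G$.

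Let $\mathcal{R}_i$ be the orthogonal complement of $\cS_i$ in $\cS_i^+$. By induction, the coordinate axes $0,\ldots,i$ span the orthogonal sum $\mathcal{R}_0\oplus\cdots\oplus\mathcal{R}_i\oplus\cS_i$. Orthonormal bases of the spaces $\mathcal{R}_i$ therefore combine into an orthonormal basis $r_0,\ldots,r_{N-1}$ of $\mathbb{R}^N$. If $r_j\in\mathcal{R}_i$, then
\begin{equation}\label{adapted}
r_j\text{ and }V^\top r_j\text{ are both supported on indices }\le i.
\end{equation}
The second statement holds because $r_j\perp\cS_i$.

\paragraph{Step 3: the systems.}
There is one system for each pair $\epsilon,\epsilon'\in\{\pm1\}^N$. Exactly $2N$ of the scalar disturbances $u_t$ enter its state, and we write them as $\epsilon_i\theta_i$ and $\epsilon_j'\phi_j$. After step $0$, time is divided into rounds $i=0,\ldots,N-1$. Round $i$ consists of the following steps, in order:
\begin{enumerate}
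\item a \textit{query} step, with target $a\epsilon_i\theta_i$;
\item a \textit{measurement} step, with measurement $\bar y_i=(G\theta)_i+\bar v_i$, where $\bar v_i$ is the noise at that step;
\item for each $r_j\in\mathcal{R}_i$, a \textit{mask} step with target $b\epsilon_j'\phi_j$, followed by a \textit{replay} step with target $b(r_j^\top\theta+\phi_j)$.
\end{enumerate}
All other $C_t$ and $L_t$ vanish. There are $4N+1$ steps in total.

During round $i$, the first $2k$ states hold the coordinates of the projection of $\theta$ onto $\cS_{i-1}$ in a fixed orthonormal basis. One further state holds $\epsilon_i\theta_i$, and the last holds the latest $\epsilon_j'\phi_j$. These two states are overwritten by $u_t$ on the transition into a query step and a mask step, respectively. For every $w\in\cS_i^+$, the number $w^\top\theta$ is a linear function of the state whose coefficients involve no sign except $\epsilon_i$. This lets us realize the measurement, the replay targets, and the update from $\cS_{i-1}$ to $\cS_i$, which $A_t$ performs on leaving the last step of the round. Otherwise the state is held constant.

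In this realization, $\epsilon_i$ occurs in no system matrix up to and including the $i$th query step. Likewise, $\epsilon_j'$ occurs in none up to and including the $j$th mask step.

Since the $r_j$ are orthonormal,
$$\|s\|^2\le a^2\|\theta\|^2+b^2\|\phi\|^2+2b^2(\|\theta\|^2+\|\phi\|^2),$$
and hence
\begin{equation}\label{sigma-hard}
\sigma_{nc}^2\le\|\mathcal{L}\|^2\le a^2+3b^2.
\end{equation}
Let $\bar e=\Delta_G^{-1}\bar y$, so that $\|\bar e\|\le\|\omega\|$. The smoother estimates $\phi$ by zero and $\theta$ by $\hat\theta=G^\top(I+GG^\top)^{-1}\bar y=V\bar e$. With $\tilde\theta=\theta-\hat\theta$, its errors $s-\hat s_{nc}$ on query, mask and replay steps are
\begin{equation}\label{errors}
a\epsilon_i\tilde\theta_i,\qquad b\epsilon_j'\phi_j,\qquad b(r_j^\top\tilde\theta+\phi_j).
\end{equation}

\paragraph{Step 4: a filter that knows the signs.}
By (\ref{Vfacts}) and Theorem \ref{arveson-thm}, there is a strictly lower-triangular $X$ with $\|V-X\|\le\pi\eta$. Let $f=(V-X)\bar e$ and $\psi_j=r_j^\top f$. On query, mask and replay steps, respectively, output
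$$a\epsilon_i(X\bar e)_i,\qquad-\frac{a^2}{b}\epsilon_j'\psi_j,\qquad b\,r_j^\top\hat\theta+\frac{a^2}{b}\psi_j,$$
and output zero on all other steps. This filter is causal: the first expression uses only $\bar y_{<i}$, and by (\ref{adapted}) the other two use only $\bar y_{\le i}$ when $r_j\in\mathcal{R}_i$. Its deviations from the smoother are $a\epsilon_if_i$, $(a^2/b)\epsilon_j'\psi_j$ and $-(a^2/b)\psi_j$. Their inner product with (\ref{errors}) is
$$a^2\Big(f^\top\tilde\theta+\psi^\top\phi-\sum_j\psi_j(r_j^\top\tilde\theta+\phi_j)\Big)=0,$$
because $\sum_j\psi_jr_j=f$. By (\ref{identity}), the regret equals $(a^2+2a^4/b^2)\|f\|^2$. For every choice of signs we therefore have
\begin{equation}\label{gamma-hard}
\gamma_{opt}^2\le(a^2+2a^4/b^2)\,\pi^2\eta^2.
\end{equation}

\paragraph{Step 5: forward filters.}
Fix $\theta$ and $\bar v$, put $\phi_j=-r_j^\top\tilde\theta$, and set all unused disturbances to zero. Draw the signs independently and uniformly. The whole sequence $y$ is the same for all signs, and so is the energy
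$$\|\omega\|^2=\|\theta\|^2+\|\bar v\|^2+\|\tilde\theta\|^2.$$

Consider any forward filter, even one that is shown all of $y$. Its output on the $i$th query step is independent of $\epsilon_i$, so its expected squared error there is at least $a^2\theta_i^2$. In the same way, its expected squared error on the $j$th mask step is at least $b^2\phi_j^2$, which is the squared error of the smoother. On all other steps the smoother is exact, by the choice of $\phi$. The expected regret is therefore at least $a^2(\|\theta\|^2-\|\tilde\theta\|^2)$, and for some choice of signs
$$\rho\ge a^2\,\frac{\|\theta\|^2-\|\tilde\theta\|^2}{\|\theta\|^2+\|\bar v\|^2+\|\tilde\theta\|^2}.$$

Choose unit vectors $\theta,w$ with $G\theta=gw$ and $G^\top w=g\theta$. If $g\ge1$, take $\bar v=w/g$. Then $\tilde\theta=0$, and
\begin{equation}\label{large-g}
\rho\ge a^2/(1+g^{-2}).
\end{equation}
If $g\le1$, take $\bar v=w$. Then $\hat\theta=\nu\theta$ with $\nu=g(1+g)/(1+g^2)\in[g,1]$, and
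$$\rho\ge a^2\,\frac{\nu(2-\nu)}{2+(1-\nu)^2}\ge\frac{a^2\nu}{2}.$$
In both cases $\rho\ge\frac12a^2\min\{1,g\}$.

\paragraph{Step 6: the parameters.}
Given $n\ge2$ and $T\ge5$, let $k\ge0$ be the largest integer with $2k+2\le n$ and $2^{k+2}+1\le T$. By maximality, $n\le2k+3$ or $T\le2^{k+3}$. Hence $\kappa\le4k+6\le16(1+k/4)$.

Take $a=b=\sigma/2$ and $\eta=\gamma/(3\sigma)$. By (\ref{sigma-hard}) and (\ref{gamma-hard}), every system in the family has $\sigma_{nc}\le\sigma$ and $\gamma_{opt}^2\le\pi^2\gamma^2/12\le\gamma^2$. By (\ref{Gnorm}), $g\ge\kappa\gamma/(48\sigma)$. Step 5 now gives
$$\Reg\ge\frac{\sigma^2}{8}\min\Big\{1,\frac{\kappa\gamma}{48\sigma}\Big\}\ge\frac{\sigma\min\{\sigma,\kappa\gamma\}}{384}.$$
Combining this with $\Reg\ge\gamma^2$ yields $\Phi\le385\,\Reg$.

For (\ref{unrestricted}), take any $a,b>0$ with $a^2+3b^2=\sigma^2$, and choose $\eta$ so that the right side of (\ref{gamma-hard}) equals $\gamma^2$. As $k\to\infty$ we have $g\to\infty$, so (\ref{large-g}) gives $\sup_{n,T}\Reg\ge a^2$. Now let $b\to0$. The upper bound is that of the $H_\infty$ filter. $\blacksquare$

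\subsection{Proof of Theorem \ref{scalar-thm}}
The estimate at time $t$ uses $J_i$ and $q_i$ only for $i<t$, so the filter is forward.

\paragraph{Step 1: the smoother.}
Let $\tilde x_t=x_t-\hat x_{t|t}$. For $t<T-1$, the number $J_t$ is the regression coefficient of $\tilde x_t$ on $x_{t+1}-\hat x_{t+1|t}=\tilde x_{t+1}+K_{t+1}^\top e_{t+1}$. Define the residuals $w_t$ by
\begin{equation}\label{rts}
\tilde x_t=w_t+J_t(\tilde x_{t+1}+K_{t+1}^\top e_{t+1}),\qquad w_{T-1}=\tilde x_{T-1}.
\end{equation}
The variance of $w_t$ is $\gamma^2q_t$. For $t<T-1$, the residual $w_t$ is uncorrelated with $y_{\le t}$, $x_{t+1}$, $u_{>t}$ and $v_{>t}$, and hence with all measurements and all later states. It follows that $w_0,\ldots,w_{T-1}$ are uncorrelated with $y$ and with one another.

Write $\tilde x_t=\delta_t+\chi_t$, where $\delta_t=\hat x_{t|T-1}-\hat x_{t|t}$ is a linear function of $e_{>t}$ and $\chi_t$ is the smoothing error. Projecting (\ref{rts}) onto the span of $y$ and onto its complement gives
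$$\delta_t=J_t(\delta_{t+1}+K_{t+1}^\top e_{t+1}),\qquad\chi_t=w_t+J_t\chi_{t+1}.$$
For a fixed vector $d$, define $\zeta_t=J_{t-1}\zeta_{t-1}+L_t^\top d_t$. Then $\sum_td_t^\top L_t\chi_t=\sum_t\zeta_tw_t$. Taking variances, we obtain
\begin{equation}\label{Wform}
\gamma^{-2}d^\top\cW d=\sum_tq_t\zeta_t^2.
\end{equation}

\paragraph{Step 2: reduction to control.}
Every causal linear filter has the form $\hat s_t=L_t\hat x_{t|t}+c_t$, with $c$ a causal linear function of $e$. Its deviation is $d_t=L_t\delta_t-c_t$. Induction on $t$, using the recursion for $\delta_t$, shows that $\zeta_t=N_t\delta_t+\xi_t$, where
\begin{equation}\label{plant}
\xi_t=\xi_t^--L_t^\top c_t,\qquad\xi_t^-=J_{t-1}\xi_{t-1}+F_t^\top e_t.
\end{equation}
The operator $\mathcal{Z}:e\mapsto(d_t,\sqrt{q_t}\,\zeta_t)_t$ thus splits as $\cU'+\mathcal{C}$, where
$$\cU'e=(L_t\delta_t,\ \sqrt{q_t}\,N_t\delta_t)_t,\qquad\mathcal{C}e=(-c_t,\ \sqrt{q_t}\,\xi_t)_t.$$
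The operator $\mathcal{C}$ is causal. The operator $\cU'$ is strictly anticausal and does not depend on the filter. Its Hankel blocks have rank at most one, because $e_{\le t}=0$ implies $\delta_i=J_i\cdots J_{t-1}\delta_t$ for $i\le t$.

For the regret-optimal filter, (\ref{criterion}) and (\ref{Wform}) give $\|\mathcal{Z}\|\le\gamma$. Hence $h(\cU')\le\gamma$, and Theorem \ref{hankel-thm} gives $\|\cU'\|\le2\gamma$. The regret-optimal filter therefore has $\|\mathcal{C}\|\le3\gamma<\beta$. Conversely, any filter with $\|\mathcal{C}\|\le\beta$ has $\|\mathcal{Z}\|\le2\gamma+\beta$. It then satisfies (\ref{criterion}) with $\lambda=(2\gamma+\beta)^2$, since $\lambda\ge\gamma^2$.

It remains to show that our filter is well defined and has $\|\mathcal{C}\|\le\beta$. Both arguments use the slack
$$\Sigma_t=\sum_{i\le t}\big(\beta^2\|e_i\|^2-\|c_i\|^2-q_i\xi_i^2\big).$$

\paragraph{Step 3: the recursion is well defined.}
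In this step, $c$, $\xi$ and $\Sigma$ refer to the regret-optimal filter. Since $\mathcal{C}$ is causal and $\|\mathcal{C}\|<\beta$, we have $\Sigma_t>0$ whenever $e_{\le t}\ne0$. We prove by induction that $q_tR_t<1$, and that if $R_t>0$ then some $e_{\le t}\neq0$ has $\Sigma_t\le\xi_t^2/\bar R_t$.

There is nothing to prove if $R_t=0$, so suppose $R_t>0$. We can choose $e_{<t}$ such that
$$\xi_{t-1}=J_{t-1}\bar R_{t-1},\qquad\Sigma_{t-1}\le J_{t-1}^2\bar R_{t-1}.$$
Indeed, if $\bar R_{t-1}=0$ we take $e_{<t}=0$. Otherwise we rescale the input supplied by the induction hypothesis, which has $\xi_{t-1}\ne0$ because its slack is positive.

Now take $e_t=F_t/\beta^2$. Then $\xi_t^-=S_t>0$, so $e_{\le t}\ne0$, and $\Sigma_{t-1}+\beta^2\|e_t\|^2\le S_t$. By the Cauchy--Schwarz inequality and $S_t=R_t+\|L_t\|^2$,
$$S_t^2=(\xi_t+L_t^\top c_t)^2\le S_t\big(\xi_t^2/R_t+\|c_t\|^2\big).$$
Therefore
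$$0<\Sigma_t\le S_t-\|c_t\|^2-q_t\xi_t^2\le(1/R_t-q_t)\,\xi_t^2.$$
This proves both $q_tR_t<1$ and $\Sigma_t\le\xi_t^2/\bar R_t$.

\paragraph{Step 4: the gain of the forward filter.}
Now let $c$, $\xi$ and $\Sigma$ refer to the filter in the theorem, and let $e$ be arbitrary. We prove by induction that $\Sigma_t\ge0$ and $\xi_t^2\le\bar R_t\Sigma_t$. Put $\Sigma^-=\Sigma_{t-1}+\beta^2\|e_t\|^2\ge0$. The induction hypothesis and the Cauchy--Schwarz inequality, applied to (\ref{plant}), give $(\xi_t^-)^2\le S_t\Sigma^-$.

If $S_t\le\|L_t\|^2$, then $\xi_t=0$ and $\|c_t\|^2\le\Sigma^-$, and both claims follow. This includes the case $L_t=0$, where $S_t=\xi_t^-=0$. If $S_t>\|L_t\|^2$, then $\xi_t=\xi_t^-R_t/S_t$, and
$$\Sigma^--\|c_t\|^2\ge(\xi_t^-)^2\Big(\frac1{S_t}-\frac{\|L_t\|^2}{S_t^2}\Big)=\frac{\xi_t^2}{R_t}.$$
Subtracting $q_t\xi_t^2$ gives $\Sigma_t\ge\xi_t^2/\bar R_t\ge0$.

At $t=T-1$ we conclude that $\|\mathcal{C}\|\le\beta$, so $\rho\le(2\gamma+\beta)^2$. Letting $\beta\downarrow3\gamma$ gives $\Reg(1,T,\gamma,\sigma)\le25\gamma^2$. The lower bound is part of Theorem \ref{lower-thm}. $\blacksquare$

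\section{Integrating a preview of the model}\label{preview-sec}
Suppose that at time $t$ the filter knows the system matrices up to time $t+\ell-1$, and let $\Reg_\ell$ be the corresponding value of Problem \ref{forward-problem}. We reduce this setting to the case $\ell=1$. Assume that $n\ge2$ and $T'=\lfloor T/\ell\rfloor\ge5$. Let $\kappa'$ and $\Phi'$ be given by (\ref{phi}) with $T'$ in place of $T$, and note that $\kappa'\ge3$.

For a lower bound, take the systems of horizon $T'$ from the proof of Theorem \ref{lower-thm}. Move step $t$ to time $t\ell$, and make every other step idle. The bounds on $\gamma_{opt}$ and $\sigma_{nc}$ are unchanged. At time $t\ell$, the only future steps in the preview are idle, so the preview reveals no further sign. The same proof therefore gives $\Reg_\ell\ge\Phi'/385$.

For an upper bound, divide time into at most $T'+1$ windows of at most $\ell$ steps. At the start of a window, the filter knows the diagonal block of $\cU$ belonging to that window. By Theorem \ref{arveson-thm} and (\ref{hgamma}), it can add a causal correction to the Kalman filter that reduces the norm of this block to at most $\gamma$. The remainder of $\cU$ is strictly anticausal when each window is regarded as one step, and its Hankel blocks are among those of $\cU$. By Theorem \ref{hankel-thm}, the corrected filter has
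$$\|\cD\|\le\gamma+\min\{2n,\lceil\log_2(T'+1)\rceil\}\,\gamma\le(\kappa'+2)\gamma\le2\kappa'\gamma.$$
If $\sigma>\kappa'\gamma$, then (\ref{sandwich}) gives $\rho\le6\kappa'\gamma\sigma\le6\Phi'$. Otherwise the $H_\infty$ filter has $\rho\le\Phi'$. This establishes the following result.

\begin{theorem}
For $n\ge2$, $\ell\ge1$, $T\ge5\ell$ and $\gamma,\sigma>0$,
$$\tfrac1{385}\,\Phi(n,\lfloor T/\ell\rfloor,\gamma,\sigma)\ \le\ \Reg_\ell(n,T,\gamma,\sigma)\ \le\ 6\,\Phi(n,\lfloor T/\ell\rfloor,\gamma,\sigma).$$
In particular, even a preview of one fifth of the horizon does not bring the regret within a constant factor of $\gamma^2$.
\end{theorem}

\end{document}
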